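\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\tor}{\mathfrak{t}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}

\title[Finiteness and rigidity of smooth Koopman eigenfunctions]{Finiteness and rigidity of global smooth Koopman eigenfunctions beyond fixed points and periodic orbits}
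\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Phi$ be a $C^\infty$ flow on an $n$-manifold. Suppose that a compact invariant set $\Lambda$ has a dense forward orbit, is the support of an invariant probability measure, and attracts a dense set of points at a fixed exponential rate. No hyperbolicity or nonresonance is assumed, and $\Lambda$ may be chaotic. We prove that the global $C^\infty$ generalized Koopman eigenfunctions span an integral domain whose field of fractions is finitely generated. Its transcendence degree $d\leq n$ is the largest rank of a smooth linearizing factor. Thus a single linearizing factor determines all the others rationally, and the eigenvalues generate a free abelian group of rank at most $d$. Multiplicities are finite and obey a Weyl law with exponent $d$. If $\Lambda$ is also globally attracting and exponentially stable, then $n$ such eigenfunctions with independent differentials at one point force $\Lambda$ to be a smooth torus carrying a linear flow, and force $\Phi$ to be linearizable by a proper smooth embedding. Finally, using Nagata's counterexample to Hilbert's fourteenth problem, we construct an analytic flow with a mixing hyperbolic attractor for which neither the algebra of smooth eigenfunctions nor the semigroup of eigenvalues is finitely generated.
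\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Koopman methods seek observables of a nonlinear system which evolve linearly. Without a regularity requirement there are too many of these to be informative, since away from recurrent orbits one can prescribe any eigenvalue and any data on a transversal \cite{Bol,CAW}. Kvalheim and Revzen \cite{KR} showed that smoothness \emph{at the attractor} removes this freedom when the attractor is a hyperbolic fixed point or periodic orbit. For a semisimple and nonresonant linearization, they proved that all $C^\infty$ eigenfunctions on the basin are polynomials in finitely many of them \cite[Thms~3, 4]{KR}.

That classification starts from a normal form near the attractor. Quasiperiodic attractors need not have such a normal form, and strange attractors need not even be manifolds. This paper determines how much of the classification holds without one.

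\subsection{Nontechnical overview of results}
We consider smooth flows with an attractor which is transitive, is the support of an invariant probability measure, and attracts exponentially. All eigenfunctions are $C^\infty$ and globally defined. We address three questions.
\begin{description}
\item[Finiteness] Do finitely many eigenfunctions determine all the others?
\item[Rigidity] If there are as many independent eigenfunctions as state variables, must the system be linearizable?
\item[Principal eigenfunctions] Is every eigenfunction a polynomial in finitely many basic ones?
\end{description}

The answer to the first question is yes, if generalized eigenfunctions and division are allowed. There is one finite-dimensional linear model of which every smooth eigenfunction is a rational function. In particular, all eigenvalues are integer combinations of at most $n$ numbers, where $n$ is the dimension of the state space. Mezi\'c \cite{Mez} found such ``lattice-type'' spectra for equilibria, limit cycles and Diophantine tori, and proposed their rank as a dimension that can be read from data. For smooth observables, our result establishes the lattice structure on chaotic attractors as well.

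The answer to the second question is also yes, for the basin of an exponentially stable attractor. Independence is needed at only one point, which may be far from the attractor. The attractor is then an equilibrium, a periodic orbit or a quasiperiodic torus.

The answer to the third question is no, even for analytic flows with uniformly hyperbolic attractors. Division is therefore unavoidable in the first answer.

\subsection{Technical overview of results and organization of the paper}
A \emph{linearizing factor} of a flow $\Phi$ on $Q$ is a $C^\infty$ map $\Psi\colon Q\to\C^m$ such that $\Psi\circ\Phi^t=e^{tA}\Psi$ for some matrix $A$ and all $t$. The components of all linearizing factors form an algebra $\E$. Theorems~\ref{th:field} and~\ref{th:weyl} say that, under our hypotheses, $\E$ behaves like the section ring of a line bundle on a compact complex manifold, although neither the flow nor the eigenfunctions are assumed analytic. Theorem~\ref{th:rigid} treats the case of maximal transcendence degree. It is a smooth dissipative counterpart of the discrete spectrum theorem of Halmos and von Neumann \cite{HvN}.

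The classification in \cite{KR}, its generic version \cite{KHR}, and the existence and uniqueness results for semiflows in \cite{Buz} concern equilibria or periodic orbits. Das \cite{Das} studies the foliations and splittings of a flow induced by given smooth eigenfunctions. The work closest to Theorem~\ref{th:rigid} is that of Kvalheim and Arathoon \cite{KA}. They characterize smoothly linearizable basins by three conditions: the attractor is a submanifold with smooth asymptotic phase, its flow extends to a torus action, and there are linear coordinates transverse to it \cite[Thm~4]{KA}. They also show that a compact connected $n$-manifold carrying $n$ nowhere-zero smooth eigenfunctions with rationally independent eigenvalues is a torus \cite[Prop.~2]{KA}. In Theorem~\ref{th:rigid} the given eigenfunctions may all vanish on the attractor to high order, and the three conditions are conclusions.

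Several ideas in the proofs are borrowed. Comparing jets along a dense orbit by means of algebraic group actions comes from Zimmer and Gromov \cite{Zim,Gro}; see \cite{BF} for structures which degenerate. Deducing finite generation of a function field from bounds on orders of vanishing is Siegel's method \cite{Sie}. Counting by leading exponents is due to Okounkov \cite{Oko} and Kaveh--Khovanskii \cite{KK}. The work specific to our setting is to obtain the bounds on orders of vanishing from the dynamics (Lemmas~\ref{lem:lift} and~\ref{lem:phases}), and to pass from formal symmetry at one point to the shape of the attractor (\S\ref{sec:rigid}).

The main results are stated in \S\ref{sec:main}. In \S\ref{sec:apps} we give consequences for strange attractors, construct the example without finite generation, and answer a question on periodic orbits left open in \cite{KR}. The main results are proved in \S\ref{sec:proofs}.

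\subsection{Notation and terminology}
Except in \S\ref{sec:C1}, $\Phi$ is a $C^\infty$ flow on a connected Riemannian manifold $Q$ of dimension $n$, and ``smooth'' means $C^\infty$. We write $U^tf=f\circ\Phi^t$, and $L$ denotes the generating vector field acting on functions. The space $\E$ consists of those $f\in C^\infty(Q,\C)$ whose translates $U^tf$ span a finite-dimensional space. Thus
\[
\E=\bigoplus_{\mu\in\C}\E_\mu,\qquad \E_\mu:=\bigcup_{j\geq1}\ker(L-\mu)^j,\qquad \E_\mu\E_{\mu'}\subset\E_{\mu+\mu'},\qquad \overline{\E_\mu}=\E_{\bar\mu}.
\]
Nonzero elements of $\E_\mu$ are \emph{generalized eigenfunctions}. The set of eigenvalues is $\sigma:=\{\mu\colon\E_\mu\neq0\}$, and $\Gamma\subset\C$ is the additive group it generates. We take $0\in\N$.

The \emph{order} $\ord_xf\in\N\cup\{\infty\}$ is the lowest degree occurring in the Taylor series of $f$ at $x$. The homogeneous part of that degree is the \emph{leading form}, a polynomial on $\T_xQ$. We call $f$ \emph{flat} at $x$ if $\ord_xf=\infty$. A compact invariant set $\Lambda$ is \emph{weakly mixing} if $\Phi\times\Phi$ has a dense orbit in $\Lambda\times\Lambda$.

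\section{Main results}\label{sec:main}

Let $\Lambda\subset Q$ be a nonempty compact invariant set. We use the following hypotheses.
\begin{itemize}
\item[(R)] Some $x_0\in\Lambda$ has forward orbit dense in $\Lambda$, and $\Lambda$ is the support of an invariant Borel probability measure.
\item[(A)] There is $a>0$ such that, for a dense set of $x\in Q$, $\dist(\Phi^t(x),\Lambda)=O(e^{-at})$ as $t\to+\infty$. The implied constant may depend on $x$.
\item[(A$'$)] Every trajectory converges to $\Lambda$, and there are $a,C>0$ such that
$\dist(\Phi^t(x),\Lambda)\leq Ce^{-at}\dist(x,\Lambda)$ for all $t\geq0$ and all $x$ in a neighborhood of $\Lambda$.
\end{itemize}
Clearly (A$'$) implies (A). Hypothesis (R) holds for the support of any ergodic measure, for any minimal set, and for any transitive set with dense periodic orbits. Both (R) and (A) hold on the basin of a transitive hyperbolic attractor, and on the basin of any exponentially stable torus with a minimal flow.

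\begin{Def}[Koopman rank and codimension]
The \emph{Koopman rank} $d\leq n$ is the largest number of elements of $\E$ whose differentials are linearly independent at some point of $Q$. Let $s$ be the least dimension of an embedded smooth submanifold of $Q$ containing a nonempty relatively open subset of $\Lambda$. The \emph{codimension} of $\Lambda$ is $c:=n-s$.
\end{Def}

Since $\E$ is closed under conjugation, $d$ is also the largest rank attained by a linearizing factor.

\begin{Th}[Existence of a universal linearizing factor]\label{th:field}
Assume \textup{(R)} and \textup{(A)}.
\begin{enumerate}
\item The algebra $\E$ is an integral domain. Finitely many elements of $\E$ are algebraically independent over $\C$ if and only if their differentials are linearly independent at some point.
\item The field of fractions of $\E$ is finitely generated over $\C$, of transcendence degree $d$. Hence there is a linearizing factor $\Psi\colon Q\to\R^m$ such that every $f\in\E$ satisfies
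\[
P_1(\Psi)\,f=P_2(\Psi)\quad\text{on }Q
\]
for some polynomials $P_1,P_2$ with $P_1(\Psi)\not\equiv0$.
\item The group $\Gamma$ is free abelian of rank at most $d$.
\end{enumerate}
\end{Th}

Any two factors as in (2) are rational functions of each other, so $\Psi$ is unique up to birational equivalence.

\begin{Th}[Multiplicities and Weyl law]\label{th:weyl}
Assume \textup{(R)} and \textup{(A)}, and put $b(R):=\binom{c+\lfloor R/a\rfloor}{c}$ for $R\geq0$.
\begin{enumerate}
\item Every $\mu\in\sigma$ satisfies $\re\mu\leq0$ and $\dim\E_\mu\leq b(-\re\mu)$. At most $b(R)$ distinct decay rates $-\re\mu$ lie in $[0,R]$.
\item For any norm on $\Gamma\otimes_\Z\R$, the limit
\[
\lim_{R\to\infty}R^{-d}\sum_{\|\mu\|\leq R}\dim\E_\mu
\]
exists and is positive and finite.
\item If $\Lambda$ is weakly mixing, then $d\leq c$, and \textup{(2)} also holds with $\|\mu\|$ replaced by $-\re\mu$.
\end{enumerate}
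\end{Th}

\begin{Th}[Rigidity at maximal rank]\label{th:rigid}
Assume \textup{(R)} and \textup{(A$'$)}. The following are equivalent.
\begin{enumerate}
\item Some $n$ elements of $\E$ have linearly independent differentials at some point of $Q$.
\item Some linearizing factor is a proper smooth embedding of $Q$.
\end{enumerate}
When they hold, $\Lambda$ is a smoothly embedded torus of some dimension $r\geq0$, and $\Phi|_\Lambda$ is smoothly conjugate to a minimal linear flow.
\end{Th}

\begin{Ex}[Role of the hypotheses]
For $\dot x=-x^3/(1+x^2)$ and any $\mu$ with $\re\mu<0$, the function $|x|^{-\mu}e^{\mu/(2x^2)}$ extends by zero to a smooth eigenfunction. So $\Gamma=\C$ and $d=n=1$. There is no linearizing embedding, because one would make convergence to $0$ exponential. For $\dot\theta=0$, $\dot y=-y$ on $S^1\times\R$, the space $\E_0$ contains every smooth function of $\theta$. Thus neither exponential attraction nor transitivity can be dropped. The invariant measure is used only in Lemma~\ref{lem:lift}, and we do not know whether it is needed.
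\end{Ex}

\begin{Rem}[Sketch of the proof of Theorem~\ref{th:field}]
An eigenfunction cannot vanish at $x_0$ to an order larger than its decay rate allows. For a polynomial in eigenfunctions the difficulty is cancellation between different frequencies. We show that each operator which multiplies $\E_\mu$ by an additive function of $\mu$ acts, on any finite-dimensional invariant subspace, as a formal vector field at $x_0$. Such an operator lowers orders by at most one, and products of such operators separate frequencies. A nonzero polynomial of degree $D$ in given eigenfunctions therefore has order $O(D)$, and counting Taylor coefficients gives the transcendence degree. A continuation argument then excludes infinite towers of fractional frequencies and gives finite generation.
\end{Rem}

\section{Applications}\label{sec:apps}

\subsection{Spectral criteria and strange attractors}

\begin{Cor}[A spectral criterion for linearizability]
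Assume \textup{(R)} and \textup{(A$'$)}. If $\sigma$ contains $n$ rationally independent numbers, then the conclusions of Theorem~\ref{th:rigid} hold. If instead $\Phi|_\Lambda$ is not topologically conjugate to a linear flow on a torus, then any $n$ smooth eigenfunctions satisfy a nontrivial polynomial relation on all of $Q$.
\end{Cor}
\begin{proof}
In the first case $d\geq\operatorname{rank}\Gamma\geq n$. In the second, $d<n$ by Theorem~\ref{th:rigid}, and Theorem~\ref{th:field}(1) applies.
\end{proof}

\begin{Cor}[The size of the attractor limits the isostable coordinates]
Assume \textup{(R)} and \textup{(A)}. Let $j\in\N$, and suppose that every nonempty relatively open subset of $\Lambda$ has Hausdorff dimension greater than $n-j-1$. If $\Lambda$ is weakly mixing, every linearizing factor has rank at most $j$ everywhere. If $j=0$, there is no smooth decaying eigenfunction, whether or not $\Lambda$ is weakly mixing.
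\end{Cor}
\begin{proof}
The assumption gives $c\leq j$. Apply parts (3) and (1) of Theorem~\ref{th:weyl}.
\end{proof}

\subsection{Principal eigenfunctions and Hilbert's fourteenth problem}

Theorem~\ref{th:field} concerns a field and a group. The corresponding statements for the algebra and the semigroup are false.

\begin{Th}[Failure of finite generation]\label{th:nagata}
There is a real-analytic flow on a $21$-manifold, with a mixing hyperbolic attractor satisfying \textup{(R)} and \textup{(A$'$)}, for which $\sigma$ is not a finitely generated semigroup and $\E$ is not a finitely generated algebra.
\end{Th}

\begin{proof}
We use the following form of Nagata's example \cite{Nag,Muk}. Take nine very general points of the complex projective plane. They can be chosen real, since only countably many proper algebraic conditions are excluded. Let $g_1,\dots,g_6\in\R^9$ be a basis of the kernel of their $3\times9$ coordinate matrix. Put
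\[
V_l:=\sum_{i=1}^9g_{li}\,u_i\partial_{v_i},\qquad
\mathcal R:=\{p\in\C[u_1,\dots,u_9,v_1,\dots,v_9]\colon V_1p=\dots=V_6p=0\}.
\]
Grade $\mathcal R$ by $(\kappa,j)\in\N^9\times\N$, where $\kappa_i$ is the degree in $(u_i,v_i)$ and $j$ is the total degree in $v$. Then $\mathcal R$ is the Cox ring of the plane blown up at the nine points, and the degrees occurring in $\mathcal R$ form the semigroup of effective divisor classes. This semigroup is not finitely generated, because the surface has infinitely many exceptional curves \cite{Muk}.

Let $M$ be the unit tangent bundle of a closed hyperbolic surface, $X$ the geodesic vector field, and $X_+$ the horocycle field with $[X,X_+]=X_+$. Choose distinct closed orbits $\gamma_1,\dots,\gamma_6$ of $X$. The functionals $h\mapsto\int_{\gamma_i}X_+h\,dt$ are independent on $C^\infty(M)$, because $X_+$ is nowhere tangent to these orbits. By density there are real-analytic $h_1,\dots,h_6\colon M\to\R$ with $\int_{\gamma_i}X_+h_l\,dt=\delta_{il}$. Choose $\lambda_i>0$ with $1,\lambda_1,\dots,\lambda_9$ rationally independent. On $Q=M\times\R^{18}$ define
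\[
L:=X-\sum_i\bigl(\lambda_iu_i\partial_{u_i}+(\lambda_i+1)v_i\partial_{v_i}\bigr)+\sum_lh_lV_l .
\]
On the fibers the flow is linear, triangular and uniformly exponentially contracting. Hence $\Lambda=M\times\{0\}$ is a mixing hyperbolic attractor satisfying (R) and (A$'$). A nonzero element of $\mathcal R$ of degree $(\kappa,j)$ is an eigenfunction with eigenvalue $-\lambda\cdot\kappa-j$, and this number determines $(\kappa,j)$. It therefore suffices to show that $\E=\mathcal R$.

Consider first $f=p_0+\dots+p_j\in\E$, where $p_i$ is a polynomial of degree $(\kappa,i)$ with coefficients in $C^\infty(M)$. Since $V_l$ lowers the degree in $v$, the coefficients of the top term $p_j$ lie in a finite-dimensional space invariant under the geodesic flow. By mixing they are constant. If $j\geq1$, the same reasoning applied to $(L+\lambda\cdot\kappa+j)f$ shows that
\[
(X+1)p_{j-1}+\sum_lh_lV_lp_j
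\]
has constant coefficients. Apply $X_+$, use $X_+(X+1)=XX_+$, and integrate over $\gamma_i$. The result is $V_ip_j=0$. Thus $p_j\in\mathcal R$, which is trivially true also when $j=0$. Subtracting $p_j$ and inducting gives $f\in\mathcal R$.

Now let $f\in\E_\mu$ be arbitrary. Its Taylor component of degree $\kappa$ along $\Lambda$ belongs to $\E_\mu$, hence to $\mathcal R$, and it vanishes when $\lambda\cdot\kappa>|\mu|$. So $f$ differs from an element of $\mathcal R$ by an element of $\E$ which is flat along $\Lambda$. That element is zero by Lemma~\ref{lem:flat} below.
\end{proof}

\subsection{Uniqueness for periodic orbits of $C^1$ flows}\label{sec:C1}

After \cite[Thm~2]{KR} it is asked whether the uniqueness assertion of that theorem needs the flow to be as regular as the linearizing factor. It does not, as a simple case of our use of leading forms shows.

\begin{Prop}
Let $Q$ be the basin of an attracting hyperbolic $\tau$-periodic orbit $\Lambda\ni x_0$ of a $C^1$ flow. Let $\rho<1$ be the largest modulus of a nontrivial Floquet multiplier. Fix an integer $k\geq1$ and $0\leq\alpha\leq1$. Suppose that each eigenvalue of $e^{\tau A}$ has modulus in $(\rho^{k+\alpha},1)$ and is not a product of $j$ nontrivial multipliers for any $2\leq j\leq k$. Then a $C^{k,\alpha}_{\mathrm{loc}}$ solution of $\psi\circ\Phi^t=e^{tA}\psi$ is determined by the restriction of $\D_{x_0}\psi$ to the stable subspace.
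\end{Prop}
\begin{proof}
The difference $\psi$ of two such solutions vanishes on $\Lambda$, so $\D_{x_0}\psi=0$. Suppose it has order $j\leq k$ at $x_0$, with leading form $p$. Each $\Phi^t$ is locally bi-Lipschitz, so the order is $j$ all along $\Lambda$. Differentiating the $(j-1)$st derivatives along $\Lambda$ shows that $p$ descends to $\T_{x_0}Q/\T_{x_0}\Lambda$. The identity $p\circ\D_{x_0}\Phi^\tau=e^{\tau A}p$ then gives an excluded resonance. Hence the $k$-jet of $\psi$ vanishes along $\Lambda$, and $|\psi|\leq C\dist(\cdot,\Lambda)^{k+\alpha}$ near $\Lambda$. Since $\dist(\Phi^t(x),\Lambda)=O((\rho+\epsilon)^{t/\tau})$ for every $\epsilon>0$, we get $\psi(x)=e^{-tA}\psi(\Phi^t(x))\to0$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

Assume (R) and (A) throughout. We work in a chart with $x_0=0$ and write $\ord:=\ord_{x_0}$. Fix times $t_j\to+\infty$ with $x_j:=\Phi^{t_j}(x_0)\to x_0$.

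Every nonempty relatively open invariant subset of $\Lambda$ contains $x_0$. In particular, some $s$-dimensional submanifold $S$ contains a neighborhood of $x_0$ in $\Lambda$. For $x\in\Lambda$ near $x_0$ and smooth $h$,
\begin{equation}\label{eq:S}
h=0\text{ on a neighborhood of $x$ in }\Lambda\quad\Longrightarrow\quad \D_xh|_{\T_xS}=0 .
\end{equation}
Otherwise $\re h$ or $\im h$ would cut out a hypersurface of $S$, contradicting the minimality of $s$.

\subsection{Orders of vanishing}

\begin{Lem}\label{lem:flat}
An eigenfunction $f$ with eigenvalue $\mu$ satisfies $\ord f\leq-\re\mu/a$. No nonzero element of $\E$ is flat at $x_0$. In particular, $\E$ is an integral domain.
\end{Lem}
\begin{proof}
If $\ord f\geq k$, then $\ord_xf\geq k$ along the orbit of $x_0$, and hence on $\Lambda$. So $|f|\leq C\dist(\cdot,\Lambda)^k$ near $\Lambda$. Choose $x$ as in (A) with $f(x)\neq0$. Then $|e^{\mu t}f(x)|=O(e^{-kat})$, which gives $k\leq-\re\mu/a$.

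The elements of $\E$ which are flat at $x_0$ form an $L$-invariant subspace. If nonzero, it would contain an eigenfunction. Thus taking Taylor series embeds $\E$ in $\C[[y_1,\dots,y_n]]$.
\end{proof}

For $\beta\in\Hom(\Gamma,\C)$, let $D_\beta$ act on $\E_\mu$ as multiplication by $\beta(\mu)$. This is a derivation of $\E$. Define
\[
L_e:=D_{i\im},\qquad L_h:=D_{\re},\qquad L_u:=L-L_e-L_h,\qquad L^+:=L_h+L_u .
\]
Let $\g$ be the real vector space of operators $D_\beta+bL_u$ with $b\in\R$ and $\beta(\bar\mu)=\overline{\beta(\mu)}$. These are commuting derivations of $\E$ which preserve real functions, and their complex span contains every $D_\beta$. We have $\g=\tor\oplus\g^+$, where $\tor$ consists of the $D_\beta$ with $\beta$ imaginary and $\g^+$ of the operators with $\beta$ real.

A \emph{block} is a finite-dimensional subspace $W\subset\E$ which contains the constants and is invariant under $L$ and conjugation. Every finite subset of $\E$ lies in a block, and $\g$ preserves each block. A real basis of $W$ defines a linearizing factor $\Psi\colon Q\to\R^m$. We use the same letter for $N\in\g$ and for the matrix by which it acts on $\Psi$. For example, $\Psi\circ\Phi^t=e^{tL}\Psi$.

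We recall some standard facts on real algebraic groups \cite[Ch.~4]{Mor}, \cite[\S3.1]{Zim}. The commutative group $G:=\exp(\g|_W)$ is the identity component of the real Zariski closure of $\{e^{tL}|_W\}$. It is the product of the torus $T=\exp(\tor|_W)$, in which $\{e^{tL_e}\}$ is dense, and the vector group $G^+=\exp(\g^+|_W)$. The Lie algebra of an algebraic subgroup is the sum of its intersections with $\tor|_W$ and $\g^+|_W$, and it contains $\g^+|_W$ if it contains $L^+$. Real algebraic groups have finitely many components, their images under algebraic homomorphisms have finite index in algebraic groups, and their orbits under algebraic actions are locally closed embedded submanifolds.

Fix a block and an integer $k\geq1$. Let $\mathcal D$ be the group of $k$-jets of diffeomorphisms of $(\R^n,0)$. The group $\mathcal D\times G$ acts on $k$-jets of maps $(\R^n,0)\to\R^m$ by $(\varphi,g)\cdot F=gF\circ\varphi^{-1}$. Let $O$ be the orbit of the $k$-jet of $\Psi$ at $x_0$, let $\Sigma$ be its stabilizer, and let $H$ be the projection of $\Sigma$ to $G$. Let $\Lambda'$ be the set of $x\in\Lambda$ at which the $k$-jet of $\Psi$, in a chart centered at $x$, lies in $O$. The natural smooth map $O\to G/H$ induces a continuous map
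\[
\pi\colon\Lambda'\to G/H,\qquad \pi(\Phi^t(x))=e^{tL}\pi(x).
\]

\begin{Lem}[Homogeneity of jets]\label{lem:jets}
The set $\Lambda'$ is invariant and relatively open in $\Lambda$, and $G^+\subset H$. There are polynomial maps $p_x\colon\R^n\to\R^n$ and elements $N_x\in\g|_W$, depending smoothly on $x\in Q$ near $0$, with $p_x(0)=x$, $p_0=\mathrm{id}$ and $N_0=0$, such that
\begin{equation}\label{eq:jets}
\Psi(p_x(y))=e^{N_x}\Psi(y)+O(|y|^{k+1})
\end{equation}
uniformly for $x\in\Lambda$ near $0$. For these $x$ we have $\pi(x)=e^{N_x}H$.
\end{Lem}
\begin{proof}
Invariance follows from $\Psi\circ\Phi^t=e^{tL}\Psi$. By density of the orbit of $x_0$, all jets over $\Lambda$ lie in $\overline O$. Since $O$ is open in $\overline O$, the set $\Lambda'$ is open in $\Lambda$. To obtain $p_x$ and $N_x$, compose the map sending $x$ to the $k$-jet of $\Psi(x+\cdot)$ with a smooth local retraction onto $O$, and then with a local section of $\mathcal D\times G\to O$.

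Finally, $e^{t_jL}H=\pi(x_j)$ converges. The quotient of $G$ by the identity component of $H$ is a finite cover of $G/H$, and it is the product of a quotient of $T$ and a vector group quotient of $G^+$. Boundedness in the second factor puts $L^+$ in the Lie algebra of $H$. Hence $G^+\subset H$.
\end{proof}

\begin{Lem}[Formal lifting]\label{lem:lift}
For every block and every $N\in\g$ there is a real formal vector field $\xi_N$ at $x_0$ with $\xi_N\Psi=N\Psi$ as formal series. It can be chosen to vanish at $x_0$ if $N\in\g^+$, and for every $N\in\g$ if $\Lambda$ is weakly mixing.
\end{Lem}
\begin{proof}
The equation is linear over $\R[[y]]$, and submodules of $\R[[y]]^m$ are closed by Krull's intersection theorem. It therefore suffices to solve it modulo order $k+1$ for each $k$, with $\xi_N(0)=0$ where required.

Let $\mathfrak a\subset\g|_W$ be the subspace of those $N$ for which a solution modulo order $k+1$ exists. Since $N$ commutes with $U^t$, we get the same subspace at every point of the orbit of $x_0$. The Lie algebra of $\Sigma$ supplies solutions vanishing at $0$ for all $N$ in the Lie algebra of $H$. This covers $\g^+$.

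By Lemma~\ref{lem:jets}, $G/H$ is a torus on which $e^{tL}$ acts as a minimal linear flow. The restriction to $\Lambda'$ of the measure in (R) therefore projects to a positive multiple of Haar measure. So $\pi$ maps every compact neighborhood of $x_0$ in $\Lambda'$ onto a set of positive Haar measure. By Sard's theorem, the smooth map $S\to G/H$, $x\mapsto e^{N_x}H$, is a submersion at some $x\in\Lambda$ near $0$. This is an open condition, so we may take $x$ on the orbit of $x_0$.

The Taylor coefficients of degree at most $k$ of $\Psi(p_x(y))-e^{N_x}\Psi(y)$ are smooth in $x$ and vanish on $\Lambda$. By \eqref{eq:S} we may differentiate them in any direction in $\T_xS$. Denoting this derivative by a dot, we obtain
\[
\D_{p_x(y)}\Psi\cdot\dot p(y)=\dot Ne^{N_x}\Psi(y)+O(|y|^{k+1})=\dot N\Psi(p_x(y))+O(|y|^{k+1}).
\]
Thus $\dot N\in\mathfrak a$. By the choice of $x$, these $\dot N$ span $\g|_W$ modulo the Lie algebra of $H$. Hence $\mathfrak a=\g|_W$.

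If $\Lambda$ is weakly mixing, the continuous invariant function $\pi(x)\pi(x')^{-1}$ on $\Lambda'\times\Lambda'$ is constant. Then $\pi$ is constant. Its image is dense, so $H=G$.
\end{proof}

Lemma~\ref{lem:lift} gives, for all $f\in\E$,
\begin{equation}\label{eq:lower}
\ord(D_\beta f)\geq\ord f-1\quad(\beta\in\Hom(\Gamma,\C)),\qquad
\ord(Nf)\geq\ord f\quad(N\in\g^+).
\end{equation}
If $\Lambda$ is weakly mixing, the second inequality holds for all $N\in\g$.

\begin{Lem}[Order bounds]\label{lem:zero}
\leavevmode
\begin{enumerate}
\item If $0\neq f\in\E_\mu$, then $\ord f\leq-\re\mu/a$, and the leading form of $f$ descends to $\T_{x_0}Q/\T_{x_0}S$.
\item Let $0\neq f\in\bigoplus_{\mu\in F}\E_\mu$, where $F\subset\Gamma$ is finite and $\re\mu\geq-R$ on $F$. Suppose $\beta_1,\dots,\beta_l\in\Hom(\Gamma,\C)$ separate the points of $F$ and each takes at most $A$ values on $F$. Then $\ord f\leq lA+R/a$.
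\end{enumerate}
\end{Lem}
\begin{proof}
(1) The last nonzero term of $f,L_uf,L_u^2f,\dots$ is an eigenfunction. By \eqref{eq:lower} its order is at least $\ord f$, so Lemma~\ref{lem:flat} gives the bound. Since $U^tf=e^{\mu t}e^{tL_u}f$, we also have $\ord_xf\geq\ord f$ on the orbit of $x_0$, and hence on $\Lambda$. If $\ord f>0$, apply \eqref{eq:S} to the partial derivatives of $f$ of order $\ord f-1$. It follows that the leading form has zero derivative in every direction in $\T_{x_0}S$.

(2) Choose a nonzero component $f_\mu$ of $f$. For each $i$, apply the operators $D_{\beta_i}-b$ with $b\in\beta_i(F)\setminus\{\beta_i(\mu)\}$. Together they turn $f$ into a nonzero multiple of $f_\mu$. There are at most $lA$ of them, and each lowers the order by at most one.
\end{proof}

\subsection{Proof of Theorem~\ref{th:field}}

Order monomials first by degree and then lexicographically. For $0\neq f\in\E$, let $v(f)\in\N^n$ be the smallest exponent in its Taylor series. Then $v(fg)=v(f)+v(g)$ and $|v(f)|=\ord f$. By Gaussian elimination, $v$ takes exactly $j$ values on the nonzero elements of a $j$-dimensional subspace.

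\begin{Lem}[Algebraic and functional independence]\label{lem:trdeg}
For a unital subalgebra $\mathcal B\subset\E$, the following numbers are equal:
\begin{enumerate}
\item the rank $\rho$ of the group generated by $v(\mathcal B\setminus\{0\})$;
\item the largest number of elements of $\mathcal B$ with independent differentials at some point;
\item the transcendence degree of $\mathcal B$.
\end{enumerate}
Moreover, there are $f_1,\dots,f_\rho\in\mathcal B$ for which $df_1\wedge\dots\wedge df_\rho$ is not flat at $x_0$.
\end{Lem}
\begin{proof}
Choose $f_1,\dots,f_\rho\in\mathcal B$ with independent exponents $\alpha_i=v(f_i)$, normalized so that $y^{\alpha_i}$ has coefficient $1$. Renumber the coordinates so that $\det(\alpha_{il})_{i,l\leq\rho}\neq0$. This determinant is the coefficient of $y^{\alpha_1+\dots+\alpha_\rho}$ in $\det(y_l\partial_lf_i)_{i,l\leq\rho}$. That proves the last assertion and the inequality (1)$\,\leq\,$(2).

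Suppose $f_1,\dots,f_j$ have independent differentials at $z$. If a nonzero polynomial in them vanished near $z$, then so would its partial derivatives, by the chain rule. This is impossible for such a polynomial of least degree. So (2)$\,\leq\,$(3).

Finally, let $f_1,\dots,f_j\in\mathcal B$ be algebraically independent. The eigenvalues occurring in them generate a group isomorphic to some $\Z^l$. Extend its coordinates to homomorphisms $\beta_i\colon\Gamma\to\mathbb Q$. By Lemma~\ref{lem:zero}(2), nonzero polynomials of degree at most $D$ in the $f_i$ have order $O(D)$. So $v$ takes $O(D^\rho)$ values on a space of dimension $\binom{D+j}{j}$, which forces $j\leq\rho$.
\end{proof}

Lemmas~\ref{lem:flat} and~\ref{lem:trdeg} prove Theorem~\ref{th:field}(1) and show that $\E$ has transcendence degree $d$. Eigenfunctions with rationally independent eigenvalues are algebraically independent, since their monomials are nonzero and have distinct eigenvalues. Hence $\Gamma$ has rank at most $d$, and $\g$ is finite-dimensional.

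It remains to prove finite generation. If $d=0$, then $\E=\C$, so assume $d\geq1$.

\begin{Lem}[Regular points]\label{lem:regular}
Let $\psi=(\psi_1,\dots,\psi_d)$ be real elements of $\E$ with independent differentials at $z$. Complete them to coordinates on a box around $z$. On this box every $f\in\E$ is a real-analytic function of $\psi$ alone. For $N\in\g$, the local flow $h_N^t$ of $\sum_i(N\psi_i)\,\partial/\partial\psi_i$ satisfies $f\circ h_N^t=e^{tN}f$ for all $f\in\E$.
\end{Lem}
\begin{proof}
We may assume $f$ is real. By the definition of $d$, it is a smooth function of $\psi$ on the box. By Lemma~\ref{lem:trdeg}, it satisfies a nontrivial polynomial equation $P(\psi,f)=0$, which we take of least degree in $f$. A smooth solution of a nontrivial analytic equation is analytic \cite[Ch.~VI, Prop.~3.11]{Mal}.

Every nonzero element of $\E$ is algebraic over $\C[\psi]$, so it divides a nonzero polynomial in $\psi$. It therefore vanishes on no open subset of the box. This applies to $(\partial P/\partial f)(\psi,f)$. The vector field $\xi$ in the statement agrees with $N$ on $\psi$, so applying $N-\xi$ to $P(\psi,f)=0$ gives $\xi f=Nf$. Now integrate this linear system on a block containing $f$.
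\end{proof}

Let $\mathcal G$ be the additive group of those $N\in\g$ for which $\ord(e^Nf)=\ord f$ for all $f\in\E$. Define
\[
\Gamma_0:=\{\mu\in\Gamma\colon e^{\beta(\mu)}=1\text{ for all }D_\beta+bL_u\in\mathcal G\}.
\]
The joint generalized eigenspaces of the commuting operators $e^N$, $N\in\mathcal G$, are the sums of the $\E_\mu$ over cosets of $\Gamma_0$. Each space $\{f\colon\ord f\geq i\}$ is invariant under these operators and so splits accordingly. Hence
\begin{equation}\label{eq:coset}
\ord\Bigl(\sum_{\mu\in\mu_0+\Gamma_0}f_\mu\Bigr)\geq\ord f\qquad(f\in\E,\ \mu_0\in\Gamma).
\end{equation}

\begin{Lem}[No infinite tower of frequencies]\label{lem:phases}
The group $\Gamma_0$ is finitely generated.
\end{Lem}
\begin{proof}
Choose a block on which $\g$ acts faithfully and for which some $d\times d$ minor of $\D\Psi$ is not flat at $0$. Let $q$ be the least order of such a minor. This least order is constant along orbits, so all these minors have order at least $q$ at every point of $\Lambda$. After renumbering, write $y=(y',y'')\in\R^d\times\R^{n-d}$ and assume that $J:=\det(\partial\psi/\partial y')$ has order $q$ at $0$, where $\psi$ consists of $d$ components of $\Psi$.

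Apply Lemma~\ref{lem:jets} with $k=2q+1$. We claim that for all $x$ in one neighborhood of $0$ in $\Lambda$,
\begin{equation}\label{eq:claim}
\ord(e^{N_x}f)\geq\ord_xf\qquad\text{for all }f\in\E .
\end{equation}
The point is that the neighborhood does not depend on $f$.

\emph{An exact lift on a cone.} Choose a small connected open truncated cone $K$ with vertex $0$, around a direction in which the leading form of $J$ is nonzero. Since $\ord_xJ\geq q$ on $\Lambda$, Taylor's theorem gives $|J(p_x(y))|\geq c_0|y|^q$ for $y\in K$ and $x\in\Lambda$ near $0$, with $c_0>0$. By \eqref{eq:jets} and smooth dependence on $x$,
\[
|(e^{N_x}\psi)(y)-\psi(p_x(y))|\leq\delta(x)|y|^{2q+2},\qquad\delta(x)\to0\text{ as }x\to0\text{ in }\Lambda .
\]
We correct this error as in Tougeron's implicit function theorem \cite{Tou}. The map $\eta\mapsto\psi(p_x(y)+(\eta,0))$ has bounded second derivatives, and its derivative at $\eta=0$ has an inverse of norm $O(|y|^{-q})$. It is therefore a diffeomorphism on a ball of radius $c_1|y|^q$, and the image contains a ball of radius $c_2|y|^{2q}$ around $\psi(p_x(y))$. For $x$ near $0$ we obtain a smooth map $h_x\colon K\to\{J\neq0\}$ with
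\[
\psi\circ h_x=e^{N_x}\psi,\qquad |h_x(y)-p_x(y)|\leq C\delta(x)|y|^{q+2}.
\]

\emph{Continuation to the vertex.} Give $K$ the analytic structure for which $(\psi,y'')$ are local coordinates. By Lemma~\ref{lem:regular}, $e^{N_x}f$ is analytic on $K$. So is $f\circ h_x$, being locally an analytic function of $\psi\circ h_x=e^{N_x}\psi$.

Fix $z\in K$ and a box around it as in Lemma~\ref{lem:regular}. For $x$ near $0$ and $y$ near $z$, the points $h_x(y)$ and $h^1_{N_x}(y)$ lie in this box and have the same image under $\psi$. Every $f\in\E$ takes the same value at both, so $f\circ h_x=e^{N_x}f$ near $z$. By analytic continuation this holds on all of $K$. Since $|h_x(y)-x|\leq C|y|$, we get $(e^{N_x}f)(y)=O(|y|^i)$ on $K$ whenever $\ord_xf\geq i$. As $K$ is an open cone, \eqref{eq:claim} follows.

\emph{Return times.} For large $j$, \eqref{eq:claim} gives $\ord(e^{N_{x_j}}f)\geq\ord_{x_j}f=\ord(e^{t_jL}f)$. Thus $e^{N_{x_j}-t_jL}$ never lowers orders. Being invertible on each block, it preserves them, so $t_jL-N_{x_j}\in\mathcal G$. Write $N_{x_j}=D_{\beta_j}+b_jL_u$. We obtain homomorphisms
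\[
\Gamma_0\to2\pi i\Z,\qquad\mu\mapsto t_j\mu-\beta_j(\mu).
\]
Their common kernel is zero, because $t_j\to\infty$ and $\beta_j(\mu)\to0$. Since $\Gamma_0$ is torsion-free of finite rank, finitely many of them already have zero common kernel. So $\Gamma_0$ embeds in some $\Z^l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:field}(2) and (3)]
Extend coordinates on the lattice $\Gamma_0$ to homomorphisms $\beta_i\colon\Gamma\to\mathbb Q$. On each coset of $\Gamma_0$ they separate points, and each $\beta_i$ takes values in a translate of $\Z$.

Fix algebraically independent $\psi_1,\dots,\psi_d\in\E$, and let $g_1,\dots,g_p\in\E$ be linearly independent over $\C(\psi)$. The functions $f=\sum_ig_iP_i(\psi)$ with $\deg P_i\leq D$ form a space of dimension $p\binom{D+d}{d}$. On the eigenvalues occurring in them, $|\re\mu|$ and all $|\beta_i(\mu)|$ are at most $CD+C'$, where $C$ does not depend on the $g_i$. If $f\neq0$, apply Lemma~\ref{lem:zero}(2) to a nonzero coset component of $f$ and use \eqref{eq:coset}. This gives
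\[
\ord f\leq C_1D+C_1',
\]
again with $C_1$ independent of the $g_i$.

The values of $v$ lie in a fixed lattice of rank $d$, which has at most $C_2(1+R)^d$ points of norm at most $R$. Hence $p\binom{D+d}{d}\leq C_2(1+C_1D+C_1')^d$. Letting $D\to\infty$ gives $p\leq d!\,C_2C_1^d$.

The fraction field of $\E$ is algebraic over $\C(\psi)$, so it is spanned by $\E$ over $\C(\psi)$. It is therefore a finite extension, and is generated by some block. This proves (2). If $f$ is an eigenfunction, comparing $\Gamma$-homogeneous components in $P_1(\Psi)f=P_2(\Psi)$ shows that its eigenvalue lies in the group generated by the eigenvalues of that block. This proves (3).
\end{proof}

\subsection{Proof of Theorem~\ref{th:weyl}}

The number $b(R)$ is the dimension of the space of polynomials of degree at most $R/a$ on $\T_{x_0}Q/\T_{x_0}S$. A finite-dimensional subspace of $\E$ has the same dimension as the span of its leading forms. So Lemma~\ref{lem:zero}(1) gives $\re\mu\leq0$ and the bound on $\dim\E_\mu$. By \eqref{eq:lower}, the projections onto the eigenspaces of $L_h$ do not lower orders. Leading forms of eigenfunctions with distinct decay rates are therefore linearly independent. This proves (1).

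For (2) we use the following case of the results of \cite[\S1]{KK}. Suppose a semigroup $\mathcal S\subset\N\times\N^n$ contains $(1,0)$, lies in a cone $\{(k,\alpha)\colon|\alpha|\leq Ck\}$, and generates a group of rank $d+1$. Then $k^{-d}\,\#\{\alpha\colon(k,\alpha)\in\mathcal S\}$ has a positive finite limit.

Put $\F_R:=\bigoplus_{\|\mu\|\leq R}\E_\mu$. Then $\F_0=\C$, $\F_R\F_{R'}\subset\F_{R+R'}$ and $\bigcup_R\F_R=\E$. Lemma~\ref{lem:zero}(2), applied with coordinates on the lattice $\Gamma$, bounds orders in $\F_k$ by $Ck$ for $k\geq1$. By Lemma~\ref{lem:trdeg}, the semigroup
\[
\mathcal S:=\{(k,v(f))\colon k\in\N,\ 0\neq f\in\F_k\}
\]
satisfies the hypotheses above. Its $k$th slice has $\dim\F_k$ elements. Monotonicity in $R$ now gives (2).

If $\Lambda$ is weakly mixing, then $\mathcal G=\g$ and $\Gamma_0=0$. Put instead $\F_R:=\bigoplus_{\re\mu\geq-R}\E_\mu$. By \eqref{eq:coset}, the leading form of $f\in\F_R$ is a sum of leading forms of some of its components. By Lemma~\ref{lem:zero}(1), it is a polynomial of degree at most $R/a$ on $\T_{x_0}Q/\T_{x_0}S$. So the same semigroup argument applies, and $\dim\F_R\leq b(R)=O(R^c)$. This proves (3). \qed

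\subsection{Proof of Theorem~\ref{th:rigid}}\label{sec:rigid}

Clearly (2) implies (1). Assume (A$'$) and $d=n$. Choose a block on which $\g$ acts faithfully and for which the least order $q$ at $x_0$ of the $n\times n$ minors of $\D\Psi$ is finite. By Cramer's rule, a formal vector field $\xi$ satisfies
\begin{equation}\label{eq:cramer}
\ord(\xi\Psi)\geq k+1\quad\Longrightarrow\quad\ord\xi\geq k+1-q .
\end{equation}
Consequently the fields $\xi_N$ of Lemma~\ref{lem:lift} are unique, depend linearly on $N$, and commute. The field $\xi_L$ is the Taylor series of $L$.

Choose $b>0$ such that $\|e^{-tL^+}\|$ and $\|e^{-tL_h}\|$ are $O(e^{bt})$ for $t\geq0$. We use Lemma~\ref{lem:jets} with a fixed $k$ satisfying
\[
k>q,\qquad (k+1)a>b .
\]
By \eqref{eq:cramer}, the Lie algebra of $H$ is $\h:=\{N\colon\xi_N(0)=0\}\supset\g^+$. Choose a subtorus $T'\subset T$ whose Lie algebra is complementary to $\h$, with basis $N_1,\dots,N_r$. For $\theta\in\R^r$ write $\theta\cdot N:=\sum_i\theta_iN_i$.

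\subsubsection*{Step 1: a formal model}
Put $Y:=\xi_{L_h}$. A formal vector field vanishing at $0$ acts on every jet space, and its real Jordan components are again formal vector fields. On $W$ they act as the Jordan components of its restriction. By \eqref{eq:cramer}, it follows that $Y$ is semisimple with real eigenvalues and that $\D_0\xi_{L_u}$ is nilpotent.

Choose formal coordinates in which $Y$ is linear and diagonal. The independent vectors $\xi_{N_i}(0)$ lie in $\ker\D_0Y$, because $[Y,\xi_{N_i}]=0$. Choose a $Y$-invariant linear subspace complementary to them, and straighten the commuting fields $\xi_{N_i}$ starting from that subspace. This gives formal coordinates $(\theta,y)\in\R^r\times\R^{n-r}$ in which
\begin{equation}\label{eq:model}
\xi_{N_i}=\partial_{\theta_i},\qquad Y=-\sum_lw_ly_l\partial_{y_l},\qquad \Psi=e^{\theta\cdot N}P(y),
\end{equation}
with $w_l\in\R$ and $P$ a formal series satisfying $YP=L_hP$. By Borel's lemma we may take $(\theta,y)$ to be an actual chart, with \eqref{eq:model} holding for Taylor series.

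Let $\vartheta(x)\in\R^r$ be defined near $0$ by $N_x\in\vartheta(x)\cdot N+\h$. Differentiate \eqref{eq:jets} at $x=0$ in a direction $e\in\T_0S$, as in Lemma~\ref{lem:lift}. Using \eqref{eq:cramer}, we get
\begin{equation}\label{eq:tangent}
e=\xi_{\dot N}(0)=(\D_0\vartheta\cdot e,\,0).
\end{equation}
In particular $s\leq r$.

\subsubsection*{Step 2: the model contracts}
Consider the $k$-jets
\[
\varphi_j:=p_{x_j}^{-1}\circ\Phi^{t_j}\circ\exp(-t_j\xi_{L^+}).
\]
They satisfy $\Psi\circ\varphi_j=g_j\Psi$ as $k$-jets, where $g_j=e^{t_jL_e-N_{x_j}}$. So $(\varphi_j,g_j)\in\Sigma$, and $g_j$ stays in a compact subset of $H$. Such a subset is the image of a compact subset of $\Sigma$.

The kernel of $\Sigma\to H$ has finitely many components. By \eqref{eq:cramer}, its Lie algebra consists of fields with zero linear part. Its elements therefore have only finitely many linear parts. It follows that $\D_0\varphi_j$ and its inverse are bounded. Hence the singular values of $\D_0\Phi^{t_j}$ have exponential rates
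\[
\underbrace{0,\dots,0}_{r},\ -w_1,\dots,-w_{n-r}.
\]

On the other hand, $\Lambda\subset S$ near $x_j$. Differentiating (A$'$) at $x_0$ gives
\[
\dist(\D_0\Phi^{t_j}e,\T_{x_j}S)\leq Ce^{-at_j}|e|
\]
for every vector $e$. So at most $s$ of the rates exceed $-a$. Since $s\leq r$, we conclude that
\[
s=r,\qquad w_l\geq a\ \text{ for all }l .
\]
By \eqref{eq:tangent}, $\T_0S=\{\xi_N(0)\colon N\in\g\}$, and $\vartheta|_S$ is a local diffeomorphism at $0$.

Since the weights $w_l$ are positive, each eigenspace of $Y$ in $\R[[y]]$ is a finite-dimensional space of polynomials. So $P$ is a polynomial, and $\Psi$ differs from the analytic map $\Psi_0(\theta,y):=e^{\theta\cdot N}P(y)$ by a map flat at $0$.

For $N\in\h$, the field $\xi_N$ vanishes at $0$ and commutes with $Y$ and the $\partial_{\theta_i}$. It is therefore a polynomial field in the $y$ variables alone, and it preserves each of these eigenspaces. In particular it is complete. Hence
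\[
Z:=\overline{P(\R^{n-r})}\subset\R^m
\]
is invariant under $\exp\h$. It is a semialgebraic set of dimension at most $n-r$.

\subsubsection*{Step 3: $\Lambda$ contains an open subset of $S$}
The model is known to be accurate only near points of $\Lambda$, which might still be nowhere dense in $S$. Exponential attraction will make up for this.

Choose a small compact neighborhood $B$ of $0$ such that, on a neighborhood of $B$, we have $\Lambda\subset S$ and $\vartheta|_S$ is a diffeomorphism onto its image. For $z\in B$, let $x$ be a nearest point of $\Lambda$. Then $z=p_x(\eta)$ with $|\eta|\leq C\dist(z,\Lambda)$, and \eqref{eq:jets} gives $\Psi(z)=e^{N_x}\Psi_0(\eta)+O(|\eta|^{k+1})$. So there is $\theta\in\R^r$ with
\begin{equation}\label{eq:near}
|\theta-\vartheta(z)|\leq C\dist(z,\Lambda),\qquad
\dist\bigl(\Psi(z),e^{\theta\cdot N}Z\bigr)\leq C\dist(z,\Lambda)^{k+1}.
\end{equation}

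Pass to a subsequence so that $e^{t_jL_e}\to g_\infty\in T$. For $\zeta\in\R^m$ put
\[
\Theta(\zeta):=\{\theta\in\R^r\colon g_\infty\zeta\in e^{\theta\cdot N}Z\}.
\]
We use the following observation twice.

\begin{quote}
$(*)$ Let $u_j\geq0$, and let $z_j$ lie in the neighborhood given by (A$'$). Suppose that, along a subsequence, $\dist(z_j,\Lambda)\leq Ce^{-au_j}$, $e^{-u_jL_h}\Psi(z_j)\to\zeta$ and $\Phi^{t_j}(z_j)\in B$. Then every limit point of $\vartheta(\Phi^{t_j}(z_j))$ lies in $\Theta(\zeta)$.
\end{quote}

To see this, apply \eqref{eq:near} at $\Phi^{t_j}(z_j)$. It shows that $e^{t_jL}\Psi(z_j)$ is within $Ce^{-(k+1)a(t_j+u_j)}$ of $e^{\theta_j\cdot N}Z$, where $\theta_j-\vartheta(\Phi^{t_j}(z_j))\to0$. The matrix $e^{-t_jL^+-u_jL_h}$ preserves $e^{\theta_j\cdot N}Z$ and has norm $O(e^{b(t_j+u_j)})$. Apply it and let $j\to\infty$.

Let $\Delta$ be the closure of the set of $\zeta$ for which $g_\infty\zeta\in gZ$ for infinitely many $g\in T'$. The multiplication map $T'\times Z\to\R^m$ is semialgebraic and its domain has dimension at most $n$, so $\dim\Delta<n$. The set $\Delta$ is invariant under $G=T'\exp\h$. For $\zeta\notin\Delta$, the set $\Theta(\zeta)$ is closed and discrete. Since $\Psi_0$ has rank $n$ on a nonempty open set and is equivariant in $\theta$, there is $y_*$ such that $\Psi_0$ has rank $n$ at $(0,y_*)$ and $\zeta_*:=P(y_*)\notin\Delta$.

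Define the curve
\[
\gamma(u):=\bigl(0,(e^{-w_lu}y_{*l})_l\bigr).
\]
Then $|\gamma(u)|\leq Ce^{-au}$ and $\Psi_0(\gamma(u))=e^{uL_h}\zeta_*$. The smallest singular value of $\D_{\gamma(u)}\Psi_0$ decays at most exponentially. Since $\Psi-\Psi_0$ is flat, $e^{-uL_h}\Psi(\gamma(u))\to\zeta_*$. Moreover, for large $u$, the map $\Psi$ has rank $n$ at $\gamma(u)$ and $\Psi(\gamma(u))\notin\Delta$.

Choose $\rho>0$ such that $|\vartheta|>3\rho$ on $\Lambda\cap\partial B$ and the sphere $|\theta|=\rho$ misses $\Theta(\zeta_*)$. We claim that
\begin{equation}\label{eq:trap}
\Phi^{t_j}(\gamma(u))\in\operatorname{int}B\quad\text{and}\quad|\vartheta(\Phi^{t_j}(\gamma(u)))|<\rho
\end{equation}
whenever both $j$ and $u$ are large enough. For each fixed large $j$ this holds as $u\to\infty$, because then $\Phi^{t_j}(\gamma(u))\to x_j$. If the claim were false, then along a subsequence the largest parameter $u_j$ at which \eqref{eq:trap} fails would tend to infinity. The points $\Phi^{t_j}(\gamma(u_j))$ lie in $B$, satisfy $|\vartheta|\leq\rho$, and approach $\Lambda$. They are therefore eventually in $\operatorname{int}B$, so they satisfy $|\vartheta|=\rho$. This contradicts $(*)$.

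Now fix a large $u$ and put $z_*:=\gamma(u)$. After passing to a subsequence, $\vartheta(\Phi^{t_j}(z_*))\to\theta_*$ with $|\theta_*|\leq\rho$. Lemma~\ref{lem:regular} gives $0<\delta<\rho$ and a continuous family $z(\theta)$, $|\theta|\leq\delta$, close to $z_*$, with
\[
z(0)=z_*,\qquad \Psi(z(\theta))=e^{\theta\cdot N}\Psi(z_*).
\]
Thus $\Theta(\Psi(z(\theta)))=\theta+\Theta(\Psi(z_*))$. Take $0<\epsilon<\rho$ such that the sphere of radius $\epsilon$ about $\theta_*$ misses the discrete set $\Theta(\Psi(z_*))$. For all large $j$ and all $|\theta|\leq\delta$,
\begin{equation}\label{eq:fill}
\Phi^{t_j}(z(\theta))\in\operatorname{int}B\quad\text{and}\quad|\vartheta(\Phi^{t_j}(z(\theta)))-\theta-\theta_*|<\epsilon .
\end{equation}
Indeed, this holds at $\theta=0$. If it failed for infinitely many $j$, take a first failure $\theta^{(j)}$ on a segment starting at $0$. There the point lies in $B$ and $|\vartheta|\leq3\rho$, so for large $j$ it is not on $\partial B$. The second quantity in \eqref{eq:fill} then equals $\epsilon$. Passing to a subsequence on which $\theta^{(j)}$ converges contradicts $(*)$ with $u_j=0$.

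Since $\epsilon$ can be arbitrarily small, every limit point $x$ of $\Phi^{t_j}(z(\theta))$ lies in $\Lambda\cap B$ and satisfies $\vartheta(x)=\theta_*+\theta$. So $\vartheta(\Lambda\cap B)$ contains a ball, and $\Lambda$ contains a nonempty open subset of $S$.

\subsubsection*{Step 4: $\Lambda$ is a torus}
Let $\Lambda''$ be the set of points of $\Lambda'$ near which $\Lambda$ is an embedded $r$-manifold and $\pi$ is a local diffeomorphism. It is invariant and relatively open. It is nonempty by Step~3, since $\pi(x)=e^{\vartheta(x)\cdot N}H$ near $0$. So it contains the orbit of $x_0$ as a dense subset, and it is connected.

Pull back a translation-invariant metric from $G/H$. Then $\Phi$ acts on $\Lambda''$ by isometries. The isometry group of a connected Riemannian manifold is a Lie group acting smoothly and properly \cite{KN}. The closure of a one-parameter subgroup in a Lie group is either a closed copy of $\R$ or a torus. Recurrence of $x_0$ and properness exclude the first case. The orbit of $x_0$ under this torus is compact and dense in $\Lambda$, so it equals $\Lambda$. Thus $\Lambda=\Lambda''$ is a smooth torus with a minimal linear flow.

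\subsubsection*{Step 5: linear coordinates along $\Lambda$}
Every point of $\Lambda$ can now play the role of $x_0$. The formal fields $\xi_N$ therefore exist at each $x\in\Lambda$, and their values span $\T_x\Lambda$. By minimality and flow invariance, the number $q$ is the same at every point.

These formal fields depend smoothly on the base point. To check this, take a chart in which $\Lambda=\{y=0\}$ and a minor $J$ of order exactly $q$ along $\Lambda$. By Cramer's rule, $J\xi_N$ is at each point the Taylor series of one smooth vector field. Expand in powers of $y$. The homogeneous parts of the quotient are found recursively by dividing by the degree-$q$ part of $J$. Multiplication by that part is an injective linear map depending smoothly on the base point, so the resulting coefficients are smooth. By continuity and flow invariance, $\h$ and the weights $w_l$ are then also the same at every point.

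Hence the $\xi_N$ are commuting derivations of the algebra
\[
\mathcal A:=C^\infty(Q,\C)/\{\text{functions flat along }\Lambda\},
\]
and they preserve the ideal $I$ of functions vanishing on $\Lambda$. By Borel's lemma, $\mathcal A$ is $I$-adically complete. The quotient $I^j/I^{j+1}$ is the space of sections of the $j$th symmetric power of the complexified conormal bundle. On it, $Y$ acts as a diagonalizable bundle map with constant eigenvalues, all at most $-ja$.

Let $\mathcal A_w$ be the generalized eigenspace of $Y$ for the eigenvalue $-w$. If $ja>w$, then $Y+w$ is invertible on $I^j$, so $\mathcal A_w$ maps isomorphically onto the corresponding generalized eigenspace in $\mathcal A/I^j$. In particular $\mathcal A_0\cong C^\infty(\Lambda,\C)$. Each $\mathcal A_w$ is an $\mathcal A_0$-module with a finite filtration whose quotients are spaces of sections of vector bundles. These quotients are projective, so $\mathcal A_w$ is itself the space of sections of a vector bundle $E_w$ over $\Lambda$. For $w>0$, this bundle surjects onto the $(-w)$-eigenbundle of the conormal bundle.

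The commuting operators $\xi_{N_1},\dots,\xi_{N_r}$ identify $\Lambda$ with a quotient of $\R^r$ by a lattice, and they define a flat connection on $E_w$. If $N\in\h$, then $\xi_N\mathcal A_0\subset\mathcal A_0\cap I=0$. So $\xi_N$ acts on $E_w$ as a parallel endomorphism.

We now apply Floquet's construction. Take a parallel frame over $\R^r$. The monodromy matrices for a basis of the lattice commute, and we choose for each a logarithm which is a polynomial in it. Twisting the frame by exponentials of these logarithms gives a global frame of $E_w$ in which the $\xi_{N_i}$ have constant matrices. Parallel endomorphisms commute with the monodromy, so they too have constant matrices in this frame. Its complex span is therefore invariant under $\xi_L=L$.

Take these frames for $w=w_1,\dots,w_{n-r}$, together with a basis of characters of $\Lambda$ regarded as elements of $\mathcal A_0$. Choosing smooth representatives, we obtain a map $F\colon Q\to\C^{m'}$ and a matrix $A$ with the following properties: $F$ is injective on $\Lambda$, it is an immersion at each point of $\Lambda$, and $R:=LF-AF$ is flat along $\Lambda$.

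\subsubsection*{Step 6: the global embedding}
We remove the flat error by the limit used in \cite{Ste,KR}:
\[
\widetilde\Psi:=\lim_{t\to\infty}e^{-tA}F\circ\Phi^t=F+\int_0^\infty e^{-tA}R\circ\Phi^t\,dt .
\]
On compact sets, $\dist(\Phi^t(\cdot),\Lambda)=O(e^{-at})$ uniformly, and each derivative of $\Phi^t$ grows at most exponentially. Every derivative of $R$ is $O(\dist(\cdot,\Lambda)^i)$ for every $i$. So the integral converges locally uniformly with all derivatives, and it is flat along $\Lambda$.

Thus $\widetilde\Psi$ is a linearizing factor which is an embedding on a neighborhood of $\Lambda$. The flow carries any two points into that neighborhood at a common time, so $\widetilde\Psi$ is an injective immersion on $Q$. A continuous injective linearizing map on the basin of a compact asymptotically stable set is proper \cite[Thm~3]{KA}. Hence $\widetilde\Psi$ is a proper smooth embedding. \qed

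\end{document}
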